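# Solvability and Efficiency of the Projection Equations for Power-Law Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gayen and Kumar proved that the Basu et al., Jones et al. and generalized Hellinger estimators on power-law families must satisfy certain moment equations. For full families we turn this necessary condition into a characterization and determine when the equations can be solved. In the robust range of $\alpha$, they are always solvable only for mixtures of densities with disjoint supports. For the family generated by polynomials of degree at most $2m$ on $\mathbb R^d$, the Basu et al. and Jones et al. equations are always solvable exactly when $1-2/d\le\alpha\le 3/(2m+1)$. The Hellinger equations involve an unspecified smoothing of the sample. We construct one that makes their root asymptotically efficient in every full $\alpha$-exponential family, with no condition on smoothness, moments or dimension. For kernel smoothing in polynomial families we find the exact condition for consistency. For the Cauchy distribution, no bandwidth obeying the usual conditions meets it.

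## I. Introduction

Minimum divergence estimation selects the member of a model that is closest to the data. For relative entropy and an exponential family, this reduces to matching moments. We study the corresponding reduction for three power divergences. Let $X_1,\dots,X_n$ be a sample and let $\alpha>0$, $\alpha\ne1$. The estimators maximize the following functions of the model density $p$.

(a) The Basu et al. likelihood [3]:
$$L_B(p)=\frac{\alpha}{\alpha-1}\cdot\frac1n\sum_j p(X_j)^{\alpha-1}-\int p^\alpha .$$

(b) The Jones et al. likelihood [11]:
$$L_J(p)=\frac{\alpha}{\alpha-1}\ln\Big[\frac1n\sum_j p(X_j)^{\alpha-1}\Big]-\ln\int p^\alpha .$$

(c) The generalized Hellinger likelihood [4], [8], where $\tilde p_n$ is a density estimate:
$$L_H(p)=\frac1{1-\alpha}\int \tilde p_n^{\,\alpha}\,p^{1-\alpha}.$$

The robust range is $\alpha>1$ in (a) and (b), and $\alpha<1$ in (c). The associated families $\mathbb B^{(\alpha)}$, $\mathbb M^{(\alpha)}$ and $\mathscr E^{(\alpha)}$ have the respective densities
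$$[h+F(\theta)+w(\theta)^\top f]^{\frac1{\alpha-1}},\qquad Z(\theta)[h+w(\theta)^\top f]^{\frac1{\alpha-1}},\qquad Z(\theta)[h+w(\theta)^\top f]^{\frac1{1-\alpha}}.$$

On finite alphabets, the projection theorems for (b) and (c) are due to Kumar and Sundaresan [16] and Kumar and Sason [15]. The main theorem of Gayen and Kumar [8, Th. 10 and Cor. 11] covers continuous families with a common support. In the full-rank case it says that the three estimators must satisfy, respectively,
$$\mathbb E_\theta f=\bar f,\qquad \frac{\mathbb E_\theta f}{\mathbb E_\theta h}=\frac{\bar f}{\bar h},\qquad \frac{\int f p_\theta^\alpha}{\int h p_\theta^\alpha}=\frac{\int f\tilde p_n^{\,\alpha}}{\int h\tilde p_n^{\,\alpha}},\tag{1}$$
where a bar denotes a sample mean. It does not say whether (1) has a root, or which estimates $\tilde p_n$ are suitable. In [8, Sec. IV-C] the authors report poor behavior of the kernel version for Cauchy distributions and leave a general theory of the smoothing open.

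Several other works bear on these questions. Guilmeau, Chouzenoux and Elvira [9] show that escort moment matching is sufficient for optimality under a common support. Csiszár and Matúš [7] develop the general duality theory for Bregman distances. Moment problems with a singular part are studied by Borwein and Lewis [5] and by Karlsson, Lindquist and Ringh [14]. Zhu and Zorzi [22] exclude that part on the torus by taking the exponent large relative to $d/2$. For Shannon entropy on $\mathbb R^d$, moments can instead be lost at infinity [10], [12]. Efficiency of kernel-based Hellinger estimators, under smoothness and tail conditions, goes back to Beran [4] and Tamura and Boos [21].

Our contributions are as follows.

1. For full families, (1) is necessary and sufficient for both local and global optimality. A corrected form of (1) has exactly one solution for all nondegenerate data (Theorem 4).
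2. We characterize the families in which the correction is never needed. In the robust range they are the mixtures with disjoint supports (Theorem 5).
3. For every full $\mathscr E^{(\alpha)}$-family we give an explicit $\tilde p_n$ under which the root of (1) is asymptotically efficient (Theorem 6).
4. For polynomial families we find the exact range of $\alpha$ in which (1) is always solvable (Theorem 7).
5. For the same families we find exactly which kernel bandwidths give a consistent root (Theorem 8). With item 3, this answers the question left open in [8].

Theorem 4 and Theorem 5(i) adapt known duality arguments [1], [5], [7], [9], [14]. To our knowledge, Theorem 5(ii) and Theorems 6–8 are new.

Section II puts the three families in a common form. Section III proves the general theorems. Section IV treats polynomial, Student and Cauchy distributions, and Section V concludes.

## II. The power-law families: a common form and examples

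Integrals are taken with respect to a $\sigma$-finite measure on a set $\mathbb S$. The letters $c,C$ denote positive constants that may change from line to line.

### A. Full families

To each problem we attach an order $\gamma$, a linear space $W$, an affine space $A$, and a data functional $\ell$. Put $s=1/(\gamma-1)$ and $\epsilon=\operatorname{sign}s$.

| Case | $\gamma$ | $W$ | $A$ | density $p_g$ | $\ell(v)$ |
|---|---|---|---|---|---|
| (a) | $\alpha$ | $\operatorname{span}(1,f)$ | $h+W$ | $g^s$ | $\frac1n\sum_j v(X_j)$ |
| (b) | $\alpha$ | $\operatorname{span}(h,f)$ | $W$ | $g^s/\int g^s$ | $\frac1n\sum_j v(X_j)$ |
| (c) | $1/\alpha$ | $\operatorname{span}(h,f)$ | $W$ | $g^{s+1}/\int g^{s+1}$ | $\int v\,\tilde p_n^{\,\alpha}$ |

The robust range is $\gamma>1$, where $s>0$. If $\gamma<1$ then $s<-1$. In case (c), $s+1=1/(1-\alpha)$ and $\alpha=s/(s+1)$.

Let $V=\operatorname{span}A$ have dimension $N\ge2$. We assume throughout:

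- **(A1)** There is $e\in V$ with $e>0$ such that $v/e$ is bounded for every $v\in V$.
- **(A2)** An element of $V$ that is nonnegative almost everywhere is nonnegative everywhere.
- **(A3)** $\int e^{s+1}<\infty$ and $\ell(e)<\infty$. In (a) and (b), also $\int e^s<\infty$.

**Definition 1.** Let $K=\{g\in V:g\ge0\}$, with interior $K^\circ=\{g:\inf g/e>0\}$. The *full family* is $\Pi=\{p_g:g\in A\cap K^\circ\}$. In case (a) we also require $\int g^s=1$ and assume that $\Pi$ is nonempty. The data are *nondegenerate* if $\ell(v)>0$ for every nonzero $v\in K\cap W$.

**Remark 1.** Consider an $\mathbb M^{(\alpha)}$- or $\mathscr E^{(\alpha)}$-family with common support, linearly independent $h,f_i$, and open $w(\Theta)$. Each $g=h+w(\theta)^\top f$ satisfies $g\pm\delta f_i>0$ for small $\delta$. Hence (A1) holds automatically, and the family is an open part of $\Pi$. For a $\mathbb B^{(\alpha)}$-family, we are assuming that $1$ and the $f_i$ are bounded by multiples of each $p_\theta^{\alpha-1}$.

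Condition (A2) holds for counting measure and for continuous functions on open subsets of $\mathbb R^d$. Condition (A3) says that the densities and likelihoods are well defined. We use openness of $w(\Theta)$ in place of the linear independence of $1$ and the $w_i$ used in [8]. The latter does not give a nonsingular Jacobian, as $w(\theta)=\theta^2$ shows.

**Example 1 (Polynomial families).** Let $\mathbb S=\mathbb R^d$, and let $V=W=A$ be the polynomials of degree at most $2m$. Take $e=(1+|x|^2)^m$. The integrals in (A3) are finite exactly when
$$\frac d{d+2m}<\gamma<1.\tag{2}$$
The set $K^\circ$ consists of the positive polynomials whose part of degree $2m$ is positive definite. For $m=1$, $\Pi$ is a Student family. Larger $m$ allows skewed and multimodal densities.

### B. The likelihood functions

For $g\in K$ define
$$\Phi(g)=\frac1{|s+1|}\int g^{s+1},\qquad M_g(v)=\int v\,g^s,$$
where a negative power of $0$ is $+\infty$. Set $\Phi=+\infty$ outside $K$ and $\Psi=\Phi-\epsilon\ell$. The functional $M_g$ is defined on $V$ whenever $M_g(e)<\infty$.

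Since $M_{tg}=t^sM_g$, after rescaling $g$ in (b) and (c) all three equations in (1) take the denominator-free form
$$M_g=\ell\quad\text{on }W.\tag{3}$$
A *root* is a solution $g\in A\cap K^\circ$ of (3). Degenerate data have no root, because $M_g$ is positive on $K\setminus\{0\}$.

The next lemma eliminates a free scale factor, a device used by Kanamori and Fujisawa [13].

**Lemma 2.** *In case (a), $L_B(p_g)=-|s+1|\Psi(g)$. In cases (b) and (c), the likelihood of $p_g$ is a strictly increasing function of*
$$\Lambda(g)=(s+1)\ln\ell(g)-\ln\int g^{s+1},$$
*and $\min_{t>0}\Psi(tg)$ is a strictly decreasing function of $\Lambda(g)$.*

*Proof.* Substitution gives the first claim, as well as $L_J=\Lambda$ and $L_H=(s+1)\exp(\Lambda/(s+1))$. The minimum over $t$ is attained at $t^s=\ell(g)/\int g^{s+1}$ and equals $-\frac{|s|}{s+1}\exp(\Lambda/s)$. This decreases in $\Lambda$ because $s(s+1)>0$. ∎

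## III. Projection theorems for full power-law families

Let $K^*$ be the cone of linear functionals that are nonnegative on $K$, and put
$$\mathbb D(g)=\{\sigma\in K^*:\sigma(g)=0\}.$$
We call its elements *defects*. Note that $\mathbb D(g)=\{0\}$ for $g\in K^\circ$.

To interpret defects, let $\mathbb T$ be the closure of the set of functionals $v\mapsto v(x)/e(x)$, $x\in\mathbb S$. It is compact and lies in the hyperplane $\{t:t(e)=1\}$. The convex cone it generates is therefore closed, and equals $K^*$ by the bipolar theorem. Thus a defect is a finite sum of point masses at zeros of $g/e$, including zeros "at infinity".

**Lemma 3.** *The function $\Phi$ is lower semicontinuous, and strictly convex on its domain. It is smooth on $K^\circ$, with gradient $\epsilon M_g$ and positive definite Hessian. For $g\in K$, its subdifferential is $\epsilon M_g-\mathbb D(g)$ if $M_g(e)<\infty$, and is empty otherwise.*

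*Proof.* The function $\phi(t)=t^{s+1}/|s+1|$ has $\phi'=\epsilon t^s$ and $\phi''=|s|t^{s-1}>0$. With Fatou's lemma and (A2), this gives the first claim. Near a point of $K^\circ$, each derivative of the integrand is bounded by $Ce^{s+1}$, which gives the second.

If $\Phi(g)=\infty$, then $M_g(e)=\infty$ and there is no subgradient. Let $\Phi(g)<\infty$ and $v\in K^\circ$. Monotone convergence of difference quotients gives the directional derivative
$$\Phi'(g;v-g)=\epsilon\int v g^s-\epsilon\int g^{s+1}.$$
If $M_g(e)=\infty$, then $s<0$ and this derivative is $-\infty$, so again there is no subgradient.

Otherwise, let $y$ be a subgradient and put $\sigma=\epsilon M_g-y$. Then $\sigma(v)\ge\sigma(g)$ on $K^\circ$, and hence on $K$. Since $K$ is a cone, $\sigma\in\mathbb D(g)$. The reverse inclusion follows by integrating the tangent inequality for $\phi$. ∎

### A. Existence, uniqueness and solvability

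**Theorem 4.** *Let the data be nondegenerate.*

*(i) There is exactly one $\hat g\in A\cap K$ with $M_{\hat g}(e)<\infty$ such that*
$$\ell=M_{\hat g}-\epsilon\sigma\quad\text{on }W\qquad\text{for some }\sigma\in\mathbb D(\hat g).\tag{4}$$

*(ii) For $p_g\in\Pi$, the following are equivalent, up to a positive rescaling of $g$ in (b) and (c): $p_g$ is a local maximizer of the likelihood; $g$ is a root of (3); $g=\hat g$; $p_g$ is the unique global maximizer.*

*(iii) A maximizer exists in $\Pi$ if and only if $\hat g\in K^\circ$. In (b) and (c), every maximizing sequence converges to $\hat g$ after rescaling.*

*Proof.* (i) We first show that the sublevel sets of $\Psi$ on $A$ are compact. If $s>0$, then $\Phi$ grows superlinearly. If $s<0$, then $\Psi\ge\ell$. The closed convex set $\{g\in A\cap K:\ell(g)\le C\}$ has no recession direction, by nondegeneracy, and so is bounded.

Hence $\Psi$ has a unique minimizer $\hat g$ on $A$. Since $A$ meets $K^\circ$, the subdifferential sum rule [18, Th. 23.8] characterizes it by $\epsilon\ell\in\partial\Phi(\hat g)+W^\perp$. By Lemma 3, this is (4).

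(ii) Suppose that $p_g$ is a local maximizer. In (b) and (c), the equation $\nabla\Lambda(g)=0$ reads $\ell/\ell(g)=M_g/M_g(g)$, which is (3) after rescaling.

In (a), the constraint $\int g^s=1$ is smooth and has nonzero derivative in the direction $1\in W$. So there is a multiplier $\kappa$ with
$$M_g(v)-\ell(v)=\kappa\int v g^{s-1},\qquad v\in W.$$
Taking $v=1$ gives $\kappa=0$, and hence (3).

A root satisfies (4) with $\sigma=0$, so it equals $\hat g$. If $g=\hat g$, then $p_g$ is the unique global maximizer by Lemma 2. A global maximizer is a local one.

(iii) If $\hat g\in K^\circ$, then $\sigma=0$. In case (a) this also gives $\int\hat g^s=\ell(1)=1$. Thus $p_{\hat g}\in\Pi$, and the first claim follows from (ii).

In (b) and (c), convexity along the segment from $\hat g$ to $e$ shows that $\inf_{K^\circ}\Psi=\Psi(\hat g)$. By Lemma 2, a rescaled maximizing sequence is a minimizing sequence for $\Psi$. It converges to $\hat g$ by compactness, lower semicontinuity and uniqueness. ∎

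Now suppose $A=V$. This covers (b), (c), and (a) when $h\in W$. The nondegenerate functionals then form the interior of $K^*$. By Lemma 3 and Theorem 4, $g\mapsto M_g$ is a diffeomorphism of $K^\circ$ onto an open subcone of this interior. We call (3) *always solvable* if the subcone is the whole interior.

**Theorem 5.** *Let $A=V$.*

*(i) If $\gamma<1$, then (3) is always solvable if and only if $M_g(e)=\infty$ for every $g\in\partial K$.*

*(ii) If $\gamma>1$, then (3) is always solvable if and only if $V$ has a basis of nonnegative functions whose supports are pairwise disjoint up to null sets. Otherwise there is a nonempty open set of nondegenerate functionals with no root.*

*Proof.* (i) If the condition holds, Theorem 4(i) forces $\hat g\in K^\circ$. Conversely, let $g\in\partial K$ have $M_g(e)<\infty$. Since $g^s>0$, the functional $\ell=M_g$ is nondegenerate. Its solution of (4) is $g\notin K^\circ$, so it has no root.

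(ii) Given such a basis $g_1,\dots,g_N$, a root is $\sum c_ig_i$ with $c_i^s=\ell(g_i)/\int g_i^{s+1}$.

Conversely, suppose that the functionals with a root are dense in $K^*$. As $s>0$, the map $g\mapsto M_g$ is continuous and homogeneous on $K$, and vanishes only at $0$. Its image is therefore closed, and so equals $K^*$.

The cone $K^*$ is closed, pointed and of full dimension. We can thus choose $g_1,\dots,g_N\in K$ such that the functionals $t_i=M_{g_i}$ are linearly independent and span extreme rays of $K^*$.

For a measurable set $B$, the functionals $v\mapsto\int_Bvg_i^s$ and $v\mapsto\int_{B^c}vg_i^s$ lie in $K^*$ and sum to $t_i$. By extremality, both are multiples of $t_i$. Since $B$ is arbitrary, every $v\in\ker t_i$ vanishes almost everywhere on $\{g_i>0\}$.

For $i\ne j$ we have $e\in V=\ker t_i+\ker t_j$. As $e>0$, the set $\{g_i>0,\ g_j>0\}$ is null. The $N$ nonzero functions $g_i$ thus have disjoint supports, and so form a basis. ∎

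If $\mathbb S\subset\mathbb R^d$ is open and connected and $h,f$ are continuous, no such basis exists, since the sets $\{g_i>0\}$ would disconnect $\mathbb S$. In the robust range, (1) therefore fails on an open set of data functionals for every such family.

### B. An efficient smoothing for the Hellinger equations

In case (c), the ratio of two members of $\Pi$ is an analytic function of the bounded statistics $v/e$. This holds however rough or heavy-tailed the densities themselves are, so we smooth in those statistics. The construction combines Čencov's orthogonal series estimate [6] with estimation relative to a reference measure, as in [2].

Scale $e$ so that $e^{s+1}$ is the density of a probability measure $Q$. For $n\ge3$ let $D=\lceil(\ln n)^2\rceil$. Let $\mathcal H_n\subset L^2(Q)$ be spanned by the products of at most $D$ functions $v/e$ with $v\in V$. Its dimension is at most $(D+1)^{N-1}$. For an orthonormal basis $(\varphi_i)$ of $\mathcal H_n$, put
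$$\hat\rho=\sum_i\Big(\frac1n\sum_{j}\varphi_i(X_j)\Big)\varphi_i,\qquad \tilde p_n\ \propto\ [\hat\rho]\,e^{s+1},\tag{5}$$
where $[t]$ is the point of the interval $[1/\ln n,\ln n]$ nearest to $t$. No preliminary estimate of the parameter is needed, and the resulting data functional is always nondegenerate.

**Theorem 6.** *Let $\Pi$ be any full $\mathscr E^{(\alpha)}$-family, with $\alpha>0$, $\alpha\ne1$, and let $\theta$ be a smooth coordinate system on the rays of $K^\circ$. Suppose that the sample is i.i.d. from $p_\theta\in\Pi$, and use (5). With probability tending to one, (3) has a unique root. Its parameter satisfies*
$$\hat\theta_n-\theta=I(\theta)^{-1}\frac1n\sum_{j}\nabla\ln p_\theta(X_j)+O_P(r_n),\qquad r_n=\frac{(\ln n)^{\alpha+2N-2}}n,$$
*where $I(\theta)$ is the Fisher information. In particular, $\sqrt n(\hat\theta_n-\theta)$ converges in law to $\mathcal N(0,I(\theta)^{-1})$.*

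*Proof.* Write $p_\theta=g^{s+1}$ with $g\in K^\circ$. Let $P$ and $P_n$ denote the true and empirical expectations. The ratio $g/e$ takes values in some interval $[c_1,c_2]\subset(0,\infty)$. Hence $\rho=dP/dQ=(g/e)^{s+1}$ is bounded above and away from zero.

The normalization of $\tilde p_n$ only rescales the root, so we omit it. Using $\alpha(s+1)=s$ and $(\alpha-1)(s+1)=-1$, we get
$$\ell(v)=\int\frac ve\,[\hat\rho]^\alpha\,dQ,\qquad M_g(v)=\int\frac ve\,\rho^\alpha\,dQ,\qquad \frac ve\,\rho^{\alpha-1}=\frac vg.\tag{6}$$

*Step 1: approximation.* For real $a$, the binomial series of $t^a$ about $c_2$ converges geometrically and uniformly on $[c_1,c_2]$. Apply this with $t=g/e$, for $a=s+1$ and $a=-1$. It follows that $\rho$ and $v/g$ are within uniform distance $C\vartheta^D=O(1/n)$ of $\mathcal H_n$, for some $\vartheta<1$.

Let $\pi$ be the orthogonal projection onto $\mathcal H_n$. Then $\mathbb E\hat\rho=\pi\rho$ and
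$$\mathbb E\|\hat\rho-\rho\|_{L^2(Q)}^2\le\frac{\|\rho\|_\infty\dim\mathcal H_n}n+\|\pi\rho-\rho\|_{L^2(Q)}^2=O\Big(\frac{(\ln n)^{2N-2}}n\Big).\tag{7}$$

*Step 2: expansion of the data functional.* For large $n$ and all real $t$,
$$\big|[t]^\alpha-\rho^\alpha-\alpha\rho^{\alpha-1}(t-\rho)\big|\le C(\ln n)^\alpha(t-\rho)^2.\tag{8}$$
Indeed, if $|t-\rho|\le\frac12\inf\rho$, then $[t]=t$ and Taylor's theorem applies. Otherwise each of the three terms on the left obeys the bound separately.

For $\psi=v/g$ we have
$$\int\psi(\hat\rho-\rho)\,dQ=P_n(\pi\psi)-P\psi=(P_n-P)\psi+P_n(\pi\psi-\psi).$$
The last term has mean absolute value at most $\|\rho\|_\infty\|\pi\psi-\psi\|_{L^2(Q)}=O(1/n)$. Combining this with (6)–(8) gives
$$\ell(v)=M_g(v)+\alpha(P_n-P)(v/g)+O_P(r_n).\tag{9}$$

*Step 3: inversion.* As $v/g$ is bounded, $\ell-M_g=O_P(n^{-1/2})$. Since $M$ is a diffeomorphism onto an open set, a unique root $\hat g$ exists with probability tending to one, and $\hat g-g=O_P(n^{-1/2})$. The derivative of $M_g(v)$ in the direction $u$ is $sP(uv/g^2)$. So (9) gives
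$$s\,P\Big[\frac{\hat g-g}g\cdot\frac vg\Big]=\alpha(P_n-P)\frac vg+O_P(r_n).\tag{10}$$

Choose a basis $g,v_1,\dots,v_{N-1}$ of $V$ with $P(v_i/g)=0$. Give the ray through $g+\sum\eta_iv_i$ the coordinates $\eta$. The scores at $\eta=0$ are $S_i=(s+1)v_i/g$, and $I=P(SS^\top)$ is nonsingular by (A2).

Write $\hat g=(1+t_0)g+\sum_{i\ge1}t_iv_i$ and $t=(t_1,\dots,t_{N-1})$. Taking $v=v_i$ in (10) and using $\alpha=s/(s+1)$ gives $It=P_nS+O_P(r_n)$. Also $\hat\eta=t/(1+t_0)=t+O_P(1/n)$. This proves the expansion in the coordinates $\eta$. Taylor's theorem transfers it to any other smooth coordinates. ∎

## IV. Applications: polynomial, Student and Cauchy distributions

In this section $\Pi$ is the family of Example 1 and (2) holds.

### A. The exact range of solvability

**Theorem 7.** *Equation (3) is always solvable if and only if*
$$1-\frac2d\ \le\ \gamma\ \le\ \frac3{2m+1}.\tag{11}$$
*If $\gamma<1-2/d$, a nonempty open set of nondegenerate functionals has no root. In cases (a) and (b), if (11) fails, then for every large $n$ there is a nondegenerate sample of size $n$ whose likelihood has no local maximizer in $\Pi$.*

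The lower bound comes from real zeros, as on compact domains [5], [14], [22]. The upper bound comes from zeros at infinity.

*Proof.* Put $r=-s=1/(1-\gamma)$. Then (2) reads $2m(r-1)>d$, and (11) reads
$$2r\ge d,\qquad(2m-2)r\le2m+1.$$
We use Theorem 5(i). Let $g_k$ denote the homogeneous part of $g$ of degree $k$.

*Sufficiency.* Let $g\in\partial K$. Either $g$ has a real zero, or $g_{2m}(u)=0$ for some unit vector $u$. At a real zero $x_0$, nonnegativity gives $g\le C|x-x_0|^2$ nearby. So $\int eg^{-r}=\infty$, because $2r\ge d$.

Suppose instead that $g_{2m}(u)=0$. Since $g_{2m}\ge0$, we have $\nabla g_{2m}(u)=0$. The nonnegative polynomial $t\mapsto g(tu)$ cannot have odd degree, so $g_{2m-1}(u)=0$. Hence the coefficients of $t^{2m}$ and $t^{2m-1}$ in $g(tu+y)$ vanish for every $y$. On the tube $t\ge1$, $y\perp u$, $|y|\le1$ we therefore have $g\le Ct^{2m-2}$, and
$$\int eg^{-r}\ge c\int_1^\infty t^{2m-(2m-2)r}\,dt=\infty .$$

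*Necessity of the upper bound.* Let $(2m-2)r>2m+1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and take
$$g=(1+|y|^2)(1+|x|^2)^{m-1}\in\partial K.$$
The integral of $eg^{-r}$ over $t$ converges and equals $C(1+|y|^2)^{m-mr+1/2}$. This is integrable over $\mathbb R^{d-1}$, because $2m(r-1)-1>d-1$. Thus $M_g(e)<\infty$.

*Necessity of the lower bound.* Let $2r<d$ and $g_*=e-1\in\partial K$. The Hessian of $g_*$ is at least twice the identity, and $g_*\ge e/2$ outside the closed unit ball $B$. So every $g\in K$ near $g_*$ has Hessian at least the identity on $B$ and satisfies $g\ge e/4$ outside $B$.

If $x_g$ minimizes such a $g$ on $B$, then $g(x)\ge\frac12|x-x_g|^2$ on $B$. Consequently there is $C_0$ with $M_g(e)\le C_0$ for all $g\in K$ near $g_*$.

Define $\ell_*(v)=M_{g_*}(v)+(C_0+1)v(0)$. It is nondegenerate, and its solution of (4) is $g_*$. The solution $\hat g$ depends continuously on $\ell$, because it is the unique subgradient of the conjugate $\Phi^*$ at $-\ell$ [18, Ths. 25.1 and 25.5]. For $\ell$ near $\ell_*$ we thus have $M_{\hat g}(e)\le C_0<\ell(e)$, and there is no root.

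*Samples.* If (11) fails, we have found $g\in\partial K$ with $M_g(e)<\infty$. Scale it so that $\int g^s=1$. We use the theorem of Seymour and Zaslavsky [20]. It states that, for a probability measure of full support on a path-connected space, the means of finitely many continuous integrable functions equal their averages over some $n$ points, for every large $n$. This gives samples with $\ell=M_g$. Then $\hat g=g\notin K^\circ$, and Theorem 4 completes the proof. ∎

**Remark 2.** For $m=1$, (2) implies (11). For $m\ge2$, the two conditions are compatible exactly when $d(m-1)\le2m+1$. This means $d\le2$, or $d=3$ with $m\le4$, or $d\in\{4,5\}$ with $m=2$.

**Example 2.** Take $d=1$, $m=2$ and $\alpha=2/3$ in (a) or (b). Let the sample consist of $-1$, $1$ and eighteen zeros. Its second and fourth moments both equal $1/10$. The density proportional to $(3/10+x^2)^{-3}$ matches the moments up to order three and has fourth moment $9/100$. Thus (4) holds with $\hat g$ quadratic and $\sigma(v)$ equal to $1/100$ times the coefficient of $x^4$ in $v$. Neither estimator exists in $\Pi$. This is a power-law analogue of Junk's example [12].

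### B. Generalized Hellinger estimation with a kernel

In case (c), condition (2) is $1<\alpha<1+2m/d$. Each $p\in\Pi$ is bounded above and below by positive multiples of $(1+|x|)^{-\nu-d}$, where
$$\nu=\frac{2m}{\alpha-1}-d>0.$$
Let $\xi$ be a bounded probability density with compact support. As in [8], consider
$$\tilde p_n(x)=\frac1{\lambda_n}\sum_j\xi\Big(\frac{x-X_j}{b_n}\Big),\qquad b_n\to0,\qquad\lambda_n=nb_n^d\to\infty.\tag{12}$$
Call the root *consistent* if it exists with probability tending to one and its parameter converges in probability to the true one. Put
$$a_n=\begin{cases}1,&\nu>2m,\\ \ln n,&\nu=2m,\\ n^{2m/\nu-1},&\nu<2m.\end{cases}$$

**Theorem 8.** *Let the sample be i.i.d. from $p\in\Pi$. Under (12), the root is consistent if and only if*
$$a_n\lambda_n^{1-\alpha}\to0.\tag{13}$$
*Some bandwidth in (12) satisfies (13) if and only if $\alpha\nu>2m$.*

*Proof.* Put $\ell_n(v)=\int v\tilde p_n^{\,\alpha}$ and $\ell_\infty(v)=\int vp^\alpha$. Since $M$ is a homogeneous diffeomorphism onto an open cone, consistency is equivalent to $\ell_n/\ell_n(1)\to\ell_\infty/\ell_\infty(1)$ in probability. Take $n$ so large that $b_n\operatorname{supp}\xi$ lies in the unit ball.

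*Reduction to the tail.* Rosenthal's inequality [19] states that, for independent $Y_j\ge0$ and $q\ge1$,
$$\mathbb E\Big(\sum Y_j\Big)^q\le C_q\Big[\Big(\sum\mathbb EY_j\Big)^q+\sum\mathbb EY_j^q\Big].$$
Since $p(x+y)\le Cp(x)$ for $|y|\le1$, it gives
$$\mathbb E\,\tilde p_n(x)^q\le C\big[p(x)^q+\lambda_n^{1-q}p(x)\big].\tag{14}$$
For each $x$, $\tilde p_n(x)\to p(x)$ in probability, and (14) with $q=2\alpha$ makes $\tilde p_n(x)^\alpha$ uniformly integrable. Dominated convergence, using (14) with $q=\alpha$, then gives $\mathbb E\int|\tilde p_n^{\,\alpha}-p^\alpha|\to0$.

Thus $\ell_n(1)$ converges to $\ell_\infty(1)$, and the integrals defining $\ell_n(v)$ converge over each fixed ball. Put $U_{n,R}=\int_{|x|>R}e\,\tilde p_n^{\,\alpha}$. Since $|v|\le Ce$ and $\int ep^\alpha<\infty$, consistency is equivalent to
$$\lim_{R\to\infty}\limsup_{n\to\infty}\Pr(U_{n,R}>\delta)=0\quad\text{for every }\delta>0.\tag{15}$$

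*Sufficiency.* For fixed $T\ge2$, the estimate $\tilde p_n$ vanishes outside $\{|x|\le Tn^{1/\nu}\}$ with probability at least $1-CT^{-\nu}$. Also $\int_{|x|\le Tn^{1/\nu}}ep\le C_Ta_n$. By (14),
$$\mathbb E\int_{R<|x|\le Tn^{1/\nu}}e\,\tilde p_n^{\,\alpha}\le C\int_{|x|>R}ep^\alpha+C_Ta_n\lambda_n^{1-\alpha}.$$
Under (13), apply Markov's inequality and let $n$, then $R$, then $T$ tend to infinity. This gives (15).

*Necessity.* Suppose $a_n\lambda_n^{1-\alpha}\ge c$ along a subsequence. Since $\lambda_n\to\infty$, we must have $\nu\le2m$. The inequality $(\sum y_j)^\alpha\ge\sum y_j^\alpha$ gives
$$U_{n,R}\ge c\lambda_n^{1-\alpha}Z_n,\qquad Z_n=\frac1n\sum_je(X_j)\,\mathbf 1\{R+1<|X_j|\le n^{1/\nu}\}.$$
For each $R$ and all large $n$, integration of the tail gives
$$\mathbb EZ_n\ge ca_n,\qquad\operatorname{Var}Z_n\le Cn^{4m/\nu-2}\le Ca_n^2,$$
with constants independent of $R$. By the Paley–Zygmund inequality, $\Pr(Z_n\ge\frac12\mathbb EZ_n)\ge c$. So (15) fails.

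Finally, if $\nu<2m$, then $a_n\lambda_n^{1-\alpha}=n^{2m/\nu-\alpha}b_n^{-d(\alpha-1)}$. This tends to infinity when $\alpha\nu\le2m$. Whenever $\alpha\nu>2m$, which includes all $\nu\ge2m$, the choice $b_n=1/\ln n$ satisfies (13). ∎

### C. Student and Cauchy distributions

For known $\nu>0$, the densities proportional to
$$\big[1+\nu^{-1}(x-\mu)^\top\Sigma^{-1}(x-\mu)\big]^{-(\nu+d)/2}$$
form the full $\mathscr E^{(\alpha)}$-family with $m=1$ and $\alpha=1+2/(\nu+d)$. Their normalized $\alpha$-th powers have mean $\mu$ and covariance $\Sigma$. Hence, as in [8], [9], the root $(\hat\mu,\hat\Sigma)$ consists of the mean and covariance of $\tilde p_n^{\,\alpha}/\int\tilde p_n^{\,\alpha}$. Theorems 6 and 8 now give the following.

**Corollary 9.** *Under (5), $(\hat\mu,\hat\Sigma)$ is asymptotically efficient for every $\nu>0$ and $d\ge1$. Under (12), it is consistent for some bandwidth if and only if $\nu(\nu+d)>2d$. In particular, for the Cauchy distribution ($\nu=1$), it is inconsistent in every dimension and for every bandwidth in (12).*

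**Example 3.** For the univariate Cauchy distribution, $\alpha=2$. Following McCullagh [17], put $z(x)=(1+ix)/(1-ix)$ and $\zeta=z(\mu+i\sqrt\Sigma)$. Then $\mathbb E\,z(X)^k=\zeta^k$ for $k\ge0$. Under $Q$, $z$ is uniform on the unit circle, and $\mathcal H_n$ consists of the trigonometric polynomials of degree at most $D$.

Here $\sup|\hat\rho-\rho|=O_P(D/\sqrt n)$, so the truncation in (5) is inactive with probability tending to one. Put $c_k=\frac1n\sum_jz(X_j)^k$. On that event, Parseval's identity turns (3) into
$$\frac{2\hat\zeta}{1+|\hat\zeta|^2}=\tau,\qquad\tau=\frac{2\sum_{k=0}^{D-1}c_{k+1}\bar c_k}{1+2\sum_{k=1}^D|c_k|^2}.$$
The efficient estimator is therefore explicit:
$$\hat\zeta=\frac{\tau}{1+\sqrt{1-|\tau|^2}},\qquad\hat\mu+i\sqrt{\hat\Sigma}=i\,\frac{1-\hat\zeta}{1+\hat\zeta}.$$

## V. Summary and concluding remarks

On full power-law families, the projection equations of [8] characterize the estimator. When nondegenerate data admit no root, the corrected equation (4) has a unique solution on the boundary of the family. In the robust range, among the families with $A=V$, only mixtures with disjoint supports avoid this. For polynomial families, real zeros and zeros at infinity impose opposite restrictions on the order, and together they give the exact range (11).

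For the Hellinger equations, the smoothing decides whether the root is useful. A kernel with constant bandwidth gives too much weight to isolated extreme observations, and (13) states exactly when this destroys consistency. Smoothing in the bounded statistics $v/e$ gives efficiency in every full family.

Our results concern families with a common support, and Theorems 6 and 8 assume that the model is correct. The behavior of (5) under contamination remains to be studied.
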